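# On the Optimality of Nested On-Off Keying for MISO Optical Intensity Channels With Per-Antenna Intensity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiple-input single-output (MISO) optical intensity channels with Gaussian noise and per-antenna peak- and average-intensity constraints. When the averages are prescribed, nested on-off keying (OOK) is known to attain the low-SNR capacity slope. This paper determines how far that asymptotic statement can be improved to an exact one.

For prescribed averages, nested OOK achieves the capacity of every array once the noise standard deviation is at least $\sigma_0\approx0.342$ times the received peak. This constant is best possible for three or more antennas. For equal gains and a strongly log-concave distribution of OOK levels, optimality persists at much smaller noise, which gives exact capacities of arbitrarily large value.

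The main result is a converse. For prescribed or bounded averages, and any number of antennas, an input that achieves a capacity of $C$ nats has entropy at least $C+\frac12\log(eC/\pi)-O(\log C/C)$. Consequently, the largest capacity at which nested OOK is optimal with $n$ antennas is
$$\log n-\tfrac12\log\log n+\tfrac12\log(\pi/e)+o(1)$$
for prescribed averages. For bounded averages the same expression holds up to $O(1)$.

## 1 Introduction

In intensity-modulated optical communication, each light source has a limited peak, and its average is restricted by illumination or power requirements. With additive Gaussian noise, such a link is called an optical intensity channel (OIC). Its capacity is usually known only through bounds and asymptotic formulas.

Chen, Li, Zhang, Zhang and Zhou [1] studied MISO OICs with one average constraint per antenna. The averages are prescribed in the equal-cost model (EC-OIC) and bounded from above in the bounded-cost model (BC-OIC). They proved that the feasible received signals of the EC-OIC are exactly those that precede one *maximally convex distribution* in the convex order. That distribution is produced by the maximally correlated binary input of [2], which we call *nested OOK*. It attains the low-SNR capacity slope [2], [1, Thm. 9]. The capacity results of [1], and of the MIMO extension [3], are equivalent optimization problems, bounds and asymptotics. They do not decide whether nested OOK achieves capacity at any positive SNR.

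More is known for the scalar channel with unit noise and only a peak constraint $|S|\le A$. Its optimal input is discrete [4], and it is binary exactly for $A\le1.665\ldots$ [5], [6]. The number of mass points was shown in [7] to be at least of order $A\sqrt{\log A}$, and in [8] to be at least of order $A^{4/3}$. See [9] for support asymptotics and [10] for nearly optimal inputs. The bounds of [7], [8] compare the optimal output density with a constant. Under per-antenna constraints no fixed comparison density is available, because the Lagrangian cost can be any convex piecewise linear function. We show that this freedom changes the answer.

The contributions are as follows.

1. *Exact capacity for all arrays:* Nested OOK is optimal for every EC-OIC with $\sigma\ge\sigma_0$, and $\sigma_0$ cannot be lowered for any $n\ge3$. In this range the BC-OIC capacity is a maximum over one real parameter; see Theorem 1.
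2. *Exact capacity at high rates:* For equal-gain EC-OICs with strongly log-concave level probabilities, we give an explicit range of noise levels in which nested OOK is optimal; see Theorem 2.
3. *Entropy lower bound:* Every optimal input of either model has entropy at least $C+\frac12\log(eC/\pi)-o(1)$ as $C\to\infty$. It therefore takes at least $(\sqrt{e/\pi}-o(1))\,e^C\sqrt C$ values; see Theorem 3.
4. *Tightness:* Suitable EC-OICs attain this bound up to $o(1)$, and suitable BC-OICs attain it up to $O(1)$; see Theorem 4. For a class of EC-OICs this also locates the noise level at which nested OOK stops being optimal; see Corollary 1.

For the pure peak constraint, the bound of [8] has order $e^{4C/3}$ and is stronger than ours. Theorem 3 holds uniformly over the constraints, and Theorem 4 shows that its order and leading constant cannot be improved in that generality.

Sec. 2 states the problem and Sec. 3 collects tools. Secs. 4 and 5 present the results. The lower bound is derived in Sec. 6, and Sec. 7 concludes. The remaining proofs are in the appendices. Table 1 lists the notation, and all logarithms are natural.

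**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\varphi_\sigma$, $\varphi$ | Densities of $\mathcal N(0,\sigma^2)$ and $\mathcal N(0,1)$ |
| $\mathsf h(Y)$, $\mathsf I(S;Y)$ | Differential entropy, mutual information |
| $\mathsf H(S)$ | $\mathbb E[-\log P(\{S\})]$ for $S\sim P$, infinite if $P$ is not discrete |
| $S'\le_{\rm cx}S$ | $\mathbb E[c(S')]\le\mathbb E[c(S)]$ for all convex $c$ |
| $\hat Q(\xi)$ | Fourier transform $\int e^{-\mathrm i\xi s}\,dQ(s)$ |
| $a\lesssim b$ | $a\le Kb$ for an absolute constant $K$ |

## 2 Channel Model, Problem Formulation, and Outline

### 2.1 Channel Model

The output is
$$Y=S+Z,\qquad S=\mathbf h^{\mathsf T}\mathbf X,\qquad \mathbf X\in[0,1]^n, \tag{1}$$
where the gains $h_k$ are positive with sum one, and $Z\sim\mathcal N(0,\sigma^2)$ is independent of $\mathbf X$. The EC-OIC requires $\mathbb E[X_k]=\alpha_k$ for all $k$, and the BC-OIC requires $\mathbb E[X_k]\le\alpha_k$. The capacities $\mathsf C_{\rm E}(\mathbf h,\boldsymbol\alpha,\sigma)$ and $\mathsf C_{\rm B}(\mathbf h,\boldsymbol\alpha,\sigma)$ are the respective maxima of $\mathsf I(S;Y)$.

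We take $0<\alpha_k<1$. Antennas with equal $\alpha_k$ can be merged [1, Prop. 1], so we assume $\alpha_1>\dots>\alpha_n$.

### 2.2 Problem Formulation

Nested OOK is the input $\bar X_k=\mathbb 1\{U\le\alpha_k\}$, with $U$ uniform on $[0,1]$. Put $\alpha_0=1$ and $\alpha_{n+1}=0$. Then $\bar S=\mathbf h^{\mathsf T}\bar{\mathbf X}$ has the maximally convex distribution
$$\mathbb P\{\bar S=h_1+\dots+h_k\}=p_k\triangleq\alpha_k-\alpha_{k+1},\qquad 0\le k\le n. \tag{2}$$
Its rate is the explicit integral
$$\mathsf I_{\rm OOK}(\mathbf h,\boldsymbol\alpha,\sigma)=-\int f\log f-\tfrac12\log(2\pi e\sigma^2),\qquad f(y)=\sum_{k=0}^np_k\,\varphi_\sigma(y-h_1-\dots-h_k). \tag{3}$$

We ask when (3) equals the capacity. Let $\mathsf R_{\rm E}(n)$ be the supremum of $\mathsf C_{\rm E}$ over all channels with at most $n$ antennas for which $\mathsf C_{\rm E}=\mathsf I_{\rm OOK}$. Define $\mathsf R_{\rm B}(n)$ in the same way.

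Translating $S$, or scaling $S$ and $Z$ together, preserves mutual information, and we do both freely. By (2), every law with $n+1\ge2$ atoms is, after such a change, the law of $\bar S$ for some array of $n$ antennas.

### 2.3 Outline of Approach

- *Stage 1:* Optimality is expressed through a convex function that lies above the information density and touches it on the input support.
- *Stage 2:* A comparison of posterior variances shows when the information density is itself convex. This gives the exact capacities.
- *Stage 3:* For the converse, we show that the touching function bends very little where most of the input lies. This forces the output density to be very smooth there.
- *Stage 4:* Smoothness of the output limits the Fourier transform of the input up to a frequency of about $\sqrt{2C}/\sigma$. This bounds the mass of a typical atom.

## 3 Preliminaries

### 3.1 Convex Ordering

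**Proposition 1** ([1, Thms. 1 and 2]). *A law of $S$ on $[0,1]$ is feasible for the EC-OIC if and only if $S\le_{\rm cx}\bar S$. It is feasible for the BC-OIC if and only if it is feasible for the EC-OIC with averages $\min\{\beta\mathbf 1,\boldsymbol\alpha\}$, taken entrywise, for some $\beta\in[0,\alpha_1]$.*

The convention $\alpha_n\le\frac12$ of [1] is not used in the proofs of those theorems. Lowering the averages lowers $\bar S$ for every value of $U$. Hence every $S$ feasible for the BC-OIC satisfies $\mathbb E[c(S)]\le\mathbb E[c(\bar S)]$ for all nondecreasing convex $c$.

**Definition 1.** A compactly supported law of $S$ is *order-optimal* if $\mathsf h(S'+Z)\le\mathsf h(S+Z)$ whenever $S'\le_{\rm cx}S$.

By Proposition 1, every capacity-achieving law of either model is order-optimal. So is every optimal input of a scalar Gaussian channel with a peak constraint and upper bounds on the expectations of any convex costs.

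### 3.2 Information Density and Optimality Conditions

For $S\sim P$, let $f=P*\varphi_\sigma$ and define
$$\psi_P(s)=-\mathbb E[\log f(s+Z)],\qquad\text{so that}\qquad\mathsf h(Y)=\mathbb E[\psi_P(S)]. \tag{4}$$
This is the information density plus the constant $\mathsf h(Z)$. Let $m(y)$ and $v(y)$ be the mean and variance of $S$ given $Y=y$. Differentiation gives the standard identities [11]
$$(\log f)'(y)=\frac{m(y)-y}{\sigma^2},\qquad m'=\frac v{\sigma^2},\qquad\sigma^2\psi_P''(s)=1-\mathbb E[m'(s+Z)]. \tag{5}$$
In particular, for $\sigma=1$ we have $\psi_P''\le1$ and
$$\log f(y+z)\ge\log f(y)+z\,\frac{f'(y)}{f(y)}-\frac{z^2}2. \tag{6}$$
Inequality (6) also holds for positive multiples of such densities.

The next proposition adapts Smith's conditions [4] to the convex order. Its first part follows the argument that a log-concave law maximizes entropy among its predecessors in that order [12].

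**Proposition 2.**

1. *Let $P$ be the law of $\bar S$. Suppose a convex function $c$ satisfies $c\ge\psi_P$ on $[0,1]$, with equality on $\operatorname{supp}P$. Then $\mathsf C_{\rm E}=\mathsf I_{\rm OOK}$. If $c$ is nondecreasing, then also $\mathsf C_{\rm B}=\mathsf I_{\rm OOK}$.*
2. *If $P$ is order-optimal, there is a continuous convex function $c$ on the convex hull of $\operatorname{supp}P$ such that $c\ge\psi_P$, with equality on $\operatorname{supp}P$.*

*Proof.* For feasible $S'$, nonnegativity of relative entropy and Sec. 3.1 give
$$\mathsf h(S'+Z)\le\mathbb E[\psi_P(S')]\le\mathbb E[c(S')]\le\mathbb E[c(\bar S)]=\mathsf h(\bar S+Z).$$
This proves the first part.

For the second, take $a<b$ in $\operatorname{supp}P$ and $0<\theta<1$. Let $P_a$ and $P_b$ be $P$ conditioned on small disjoint neighborhoods of $a$ and $b$. Put $\nu=\theta P_a+(1-\theta)P_b$, and let $x$ be the mean of $\nu$.

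For small $\varepsilon>0$, the measure $P+\varepsilon(\delta_x-\nu)$ is a probability law that precedes $P$ in the convex order. The right derivative of its output entropy at $\varepsilon=0$ is $\psi_P(x)-\int\psi_P\,d\nu$. Differentiation under the integral is valid because the log-densities are uniformly $O(1+y^2)$. This derivative is nonpositive. Shrinking the neighborhoods gives
$$\psi_P(\theta a+(1-\theta)b)\le\theta\psi_P(a)+(1-\theta)\psi_P(b). \tag{7}$$

Let $c$ be the lower boundary of the convex hull of the compact set $\{(s,\psi_P(s)):s\in\operatorname{supp}P\}$. It is convex and continuous, and $c\le\psi_P$ on the support. Each point of this boundary is a convex combination of two points of the set, so (7) gives $c\ge\psi_P$. ∎

### 3.3 Comparison of Posterior Variances

**Proposition 3.** *Let $P_*$ be a second input law, with posterior mean $m_*$ and a positive, bounded posterior variance $v_*$. Suppose that for every $y$ there is $z$ with $m(y)=m_*(z)$ and $v(y)\le v_*(z)$. If $\mathbb E[m_*'(s+Z)]\le1$ for all real $s$, then $\psi_P$ is convex.*

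*Proof.* By (5), the function $\zeta=m_*^{-1}\circ m$ satisfies $0\le\zeta'\le1$. Since $m_*$ is increasing, for either sign of $Z$ we have
$$Z\,m(s+Z)=Z\,m_*(\zeta(s+Z))\le Z\,m_*(\zeta(s)+Z).$$
Taking expectations and integrating by parts gives $\mathbb E[m'(s+Z)]\le\mathbb E[m_*'(\zeta(s)+Z)]\le1$. Now apply (5). ∎

## 4 Conditions for Optimality and Exact Capacity Expressions

### 4.1 Arbitrary Arrays

Let $G\sim\mathcal N(0,1)$, and let $A_0$ be the positive solution of
$$A\,\mathbb E[G\tanh(AG)]=1. \tag{8}$$
The left side increases strictly from $0$ to $\infty$, so the solution is unique. Set $\sigma_0=1/(2A_0)$. Numerically, $A_0\approx1.46$ and $\sigma_0\approx0.342$.

**Theorem 1** (Universal threshold). *If $\sigma\ge\sigma_0$, then for all $n$, $\mathbf h$ and $\boldsymbol\alpha$,*
$$\mathsf C_{\rm E}=\mathsf I_{\rm OOK}(\mathbf h,\boldsymbol\alpha,\sigma),\qquad\mathsf C_{\rm B}=\max_{0\le\beta\le\alpha_1}\mathsf I_{\rm OOK}(\mathbf h,\min\{\beta\mathbf 1,\boldsymbol\alpha\},\sigma). \tag{9}$$
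*For every $\sigma<\sigma_0$ and every $n\ge3$, some array of $n$ antennas has $\mathsf C_{\rm E}>\mathsf I_{\rm OOK}$.*

*Proof.* See Appendix A. ∎

### 4.2 Equal-Gain Arrays

For $M\ge1$, we say that an array is *$M$-regular* if $h_k=1/n$ for all $k$ and
$$p_{k-1}\,p_{k+1}\le e^{-1/M^2}p_k^2,\qquad1\le k\le n-1. \tag{10}$$

**Theorem 2** (Exact capacity at high rates). *An $M$-regular array has $\mathsf C_{\rm E}=\mathsf I_{\rm OOK}$ whenever*
$$n\sigma\ge\tau(M)\triangleq M\left[\Big(1-\frac{\log(10M)}{\pi^2M^2}\Big)^{-1/2}-1\right]^{1/2}. \tag{11}$$

*Proof.* See Appendix B. ∎

Expanding (11) gives $\tau(M)^2=\dfrac{\log M}{2\pi^2}+O(1)$.

## 5 Entropy Lower Bound and Asymptotic Characteristics

### 5.1 Lower Bound

**Theorem 3** (Entropy of optimal inputs). *There is an absolute constant $K$ such that every order-optimal law with $C=\mathsf I(S;Y)\ge2$ satisfies*
$$\mathsf H(S)\ge C+\frac12\log\frac{eC}\pi-K\,\frac{\log C}C. \tag{12}$$
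*In particular, (12) holds for every capacity-achieving input of an EC-OIC or BC-OIC whose capacity is $C\ge2$.*

*Proof.* See Sec. 6. ∎

Since $\mathsf H(\mathbf X)\ge\mathsf H(S)$, the bound also applies to the transmitted vector, however it is obtained from $S$.

### 5.2 Asymptotic Tightness

We first record a simple bound for equal gains. In that case $n\bar S$ is an integer. If $V$ is uniform on $[-\frac12,\frac12]$ and independent of $(\bar S,Z)$, then
$$\mathsf H(\bar S)-\mathsf I_{\rm OOK}=\mathsf h(n\bar S+V\mid Y)\le\mathsf h(V-nZ)\le\tfrac12\log\!\Big(2\pi e\big(n^2\sigma^2+\tfrac1{12}\big)\Big). \tag{13}$$

**Theorem 4** (Largest capacity achieved by nested OOK). *As $n\to\infty$,*
$$\mathsf R_{\rm E}(n)=\log n-\tfrac12\log\log n+\tfrac12\log\frac\pi e+O\Big(\frac{\log\log n}{\log n}\Big), \tag{14}$$
$$\mathsf R_{\rm B}(n)=\log n-\tfrac12\log\log n+O(1). \tag{15}$$

*Proof.* Suppose nested OOK achieves the capacity $C$ of either model. Then $C\le\mathsf H(\bar S)\le\log(n+1)$. For the upper bounds we may assume $C\ge\log n-\log\log n$, and then
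$$\log C=\log\log n+O(\log\log n/\log n).$$
Theorem 3 now bounds $C$ by the right side of (14).

For the lower bound in (14), take equal gains, $M=n\sqrt{\log n}$, $p_k\propto e^{-k^2/(2M^2)}$ and $\sigma=\tau(M)/n$. Theorem 2 applies. Moreover,
$$\mathsf H(\bar S)\ge-\log\max_kp_k\ge\log(n+1)-\frac1{2\log n},\qquad n^2\sigma^2=\frac{\log n}{2\pi^2}+O(\log\log n).$$
Substituting these into (13) proves (14). The lower bound in (15) is proved in Appendix C. ∎

The inputs in these examples have entropy at most $\log(n+1)$. Thus (12) is attained within $O(\log C/C)$ by EC-OICs, and within $O(1)$ by BC-OICs, along sequences with $C\to\infty$.

**Corollary 1** (Sharp transition). *Consider a sequence of $M$-regular arrays with $H\triangleq\mathsf H(\bar S)\to\infty$ and $\log M\le(1+o(1))H$. Put*
$$\sigma^\star=\frac{\sqrt{H/2}}{\pi n},$$
*and fix $0<\varepsilon<1$. Eventually, nested OOK is optimal for the EC-OIC at every $\sigma\ge(1+\varepsilon)\sigma^\star$, and at no $\sigma\le(1-\varepsilon)\sigma^\star$.*

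*Proof.* Increasing $M$ preserves (10), so we may assume $\log M=(1+o(1))H$. The first claim then follows from Theorem 2.

If nested OOK is optimal at some $\sigma\le(1-\varepsilon)\sigma^\star$, then (13) gives
$$H-C\le\tfrac12\log(eH/\pi)+\log(1-\varepsilon)+o(1).$$
In particular $C/H\to1$, and the displayed inequality contradicts (12). ∎

### 5.3 Numerical Examples

Take equal gains and $p_k\propto\exp\!\big(-(k-n/2)^2/(2n^2)\big)$, so that $M=n$. Equations (11) and (13) give the following values.

| $n$ | $\mathsf C_{\rm E}$ equals (3) for all $\sigma\ge$ | Capacity at that noise level exceeds |
|---|---|---|
| 8 | 0.0591 | 1.3 nats |
| 32 | 0.0169 | 2.5 nats |
| 100 | 0.00592 | 3.6 nats |

Corollary 1 applies to this family, with $\sigma^\star\sim\sqrt{\log n}/(\sqrt2\,\pi n)$. It also applies to $p_k=\binom nk2^{-n}$, with $M^2=(n+2)/4$ and $\sigma^\star\sim\sqrt{\log n}/(2\pi n)$.

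## 6 Derivation of the Entropy Lower Bound

We prove a weighted quadratic estimate for the output density and convert it into a bound on individual masses. The proof in [8] for the pure peak constraint also has these two steps. Here the output is compared with its own translates, using a cutoff in the manner of Caccioppoli's inequality. Fourier lower bounds for finite Gaussian mixtures appear in [13] and [7].

Scale so that $\sigma=1$. Let $P$ be order-optimal, and write $f=P*\varphi$ and $\psi=\psi_P$. Take $c$ from Proposition 2, extended by $+\infty$ outside its interval. Set
$$\Lambda=\mathsf h(Y)=\mathbb E[c(S)]=C+\tfrac12\log(2\pi e),\qquad L=e^\Lambda,\qquad c_0=\min c.$$
Since $\mathsf H(S)\ge C$, enlarging $K$ handles any bounded range of $C$. We therefore assume that $\Lambda$ exceeds a large absolute constant.

### 6.1 Spreading of the Input

**Lemma 1.** *For $s\in\operatorname{supp}P$, $y\in\mathbb R$ and $x>0$,*
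$$P([s-1,s+1])\le7e^{-c(s)},\qquad e^{-c(y)}\le(f*\varphi)(y), \tag{16}$$
$$\mathbb P\{c(S)>c_0+x\}\le14e^{-x}. \tag{17}$$
*Moreover $c_0\le\Lambda\le c_0+14$, and*
$$\sup_yP([y,y+1])\lesssim1/L,\qquad\|f\|_\infty\lesssim1/L. \tag{18}$$

*Proof.* Averaging (6) gives $c(s)=\psi(s)\le-\log f(s)+\frac12$. Also $f(s)\ge\varphi(1)P([s-1,s+1])$. Since $e\sqrt{2\pi}<7$, the first inequality in (16) follows. The second follows from $c\ge\psi$ and Jensen's inequality. It implies $\int e^{-c}\le1$ and $e^{-c_0}\le(4\pi)^{-1/2}<\frac12$.

Let $s_*$ minimize $c$. If $c$ takes a finite value above $c_0+x$ to the right of $s_*$, choose $b>s_*$ with $c(b)=c_0+x$. Convexity gives $c(b+j)\ge x+c(s_*+j)$ for $j\ge0$. Apply (16) to each interval $[b+j,b+j+1]$ that meets the support. Then
$$P([b,\infty))\le7\sum_{j\ge0}e^{-c(b+j)}\le7e^{-x}\Big(e^{-c_0}+\int_{s_*}^\infty e^{-c}\Big).$$
Adding the corresponding estimate on the left proves (17).

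Integrating (17) gives $\Lambda\le c_0+14$. By (16), every unit interval therefore has mass $O(1/L)$. Summing the Gaussian kernel over unit intervals gives the bound on $f$. ∎

### 6.2 Smoothness of a Windowed Output

Define
$$[a,b]=\{s:c(s)\le c_0+2\log\Lambda\},\qquad W=L/\Lambda^2,\qquad J=[a+3W,\,b-3W].$$
By (17) and (18),
$$\mathbb P\{S\notin J\}\lesssim\Lambda^{-2}. \tag{19}$$
In particular, $J$ is nonempty.

Let $\eta$ be the continuous function that equals one on $[a+2W,b-2W]$, vanishes outside $[a+W,b-W]$, and is linear on the two remaining intervals. It is $(1/W)$-Lipschitz. Put
$$Q=\eta^2P,\qquad g=Q*\varphi,$$
so that $0<g\le f$. The following elementary inequality controls the effect of this window.

**Lemma 2.** *For $x,y>0$ and $u,v\ge0$,*
$$(x^2u^2-y^2v^2)\log\frac{x^2}{y^2}\ge(xu-yv)^2-5(x^2+y^2)(u-v)^2.$$

*Proof.* By symmetry assume $x\ge y$. Put $D=xu-yv$, $E=x|u-v|$ and $T=(xu+yv)\log(x/y)\ge0$. The left side equals $2DT$.

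If $D\ge0$, the bound $\log(x/y)\ge(x-y)/x$ gives $T\ge u(x-y)\ge D-E$. Hence $2DT\ge D^2-E^2$.

If $D<0$, then $u<v$ and $|D|\le E$. The bound $\log(x/y)\le(x-y)/y$ gives $T\le2v(x-y)\le2E$. Hence $2DT\ge-4E^2\ge D^2-5E^2$. ∎

**Lemma 3.** *The windowed output satisfies*
$$\int|\hat g(\xi)|^2\min\{1,\xi^2\}\,d\xi\lesssim\Lambda^5L^{-3}. \tag{20}$$

*Proof.* Fix $0\le t\le1$, and write $\Delta_t\psi(s)=\psi(s+t)+\psi(s-t)-2\psi(s)$. By (4) and a change of variables,
$$D_t\triangleq\int\Delta_t\psi\,dQ=\int\big(g(y+t)-g(y)\big)\log\frac{f(y+t)}{f(y)}\,dy. \tag{21}$$

We first bound $D_t$ from above. On $\operatorname{supp}Q$, Proposition 2 gives
$$\Delta_t\psi(s)\le\Delta_tc(s)=\int(t-|s-x|)_+\,c''(dx),$$
where $c''$ is a positive measure. The oscillation of $c$ on $[a,b]$ is at most $2\log\Lambda$. By convexity, its one-sided derivatives on $[a+W/2,b-W/2]$ are at most $4\log\Lambda/W$ in absolute value. The $c''$-mass of that interval is therefore at most $8\log\Lambda/W$. Fubini's theorem and (18) give
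$$D_t\lesssim\frac{\log\Lambda}{LW}\le W^{-2}. \tag{22}$$

For a lower bound, let
$$u(y)=\sqrt{g(y)/f(y)}=\mathbb E[\eta(S)^2\mid Y=y]^{1/2}.$$
Bayes' formula gives $\mathbb E[e^{(S-y)^2/2}\mid Y=y]=\varphi(0)/f(y)$. By the triangle inequality in $L^2$ and Jensen's inequality,
$$|u(y)-\eta(y)|^2\le W^{-2}\,\mathbb E[(S-y)^2\mid Y=y]\le-2W^{-2}\log f(y).$$
Consequently,
$$(u(y+t)-u(y))^2\le3W^{-2}\big(1-2\log f(y)-2\log f(y+t)\big).$$
Since $\psi''\le1$, we have $\mathbb E[\psi(S+t)+\psi(S-t)]\le2\Lambda+1$. It follows that
$$\int\big(f(y)+f(y+t)\big)\big(u(y+t)-u(y)\big)^2dy\le3W^{-2}(8\Lambda+4). \tag{23}$$

Apply Lemma 2 to the integrand of (21), with arguments $\sqrt{f(y+t)}$, $\sqrt{f(y)}$, $u(y+t)$ and $u(y)$. Together with (22) and (23), this gives
$$\int\Big(\sqrt{g(y+t)}-\sqrt{g(y)}\Big)^2dy\lesssim\Lambda W^{-2}=\Lambda^5L^{-2}.$$
Because $g\le f\lesssim1/L$, we obtain $\int(g(y+t)-g(y))^2dy\lesssim\Lambda^5L^{-3}$.

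Finally, apply Plancherel's theorem and integrate over $t$, using
$$\int_0^1|e^{\mathrm it\xi}-1|^2dt=2\Big(1-\frac{\sin\xi}\xi\Big)\gtrsim\min\{1,\xi^2\}.\qquad∎$$

### 6.3 Proof of Theorem 3

For a differentiable function $\chi$, put $\|\chi\|_*^2=\int(\chi^2+\chi'^2)$. On a unit interval $I$ we have $\sup_I\chi^2\le\int_I(\chi^2+2|\chi\chi'|)$. With (18), this gives
$$\|\chi\|_\infty^2\le2\|\chi\|_*^2,\qquad\mathbb E[\chi(S)^2]\lesssim\|\chi\|_*^2/L. \tag{24}$$

*Step 1: the value of $g$ on $J$.* Use (20) for $\xi^2\le4\Lambda$, and $|\hat g(\xi)|^2\le e^{-\xi^2}$ for the remaining frequencies. Then
$$\|g'\|_*^2=\frac1{2\pi}\int\xi^2(1+\xi^2)|\hat g|^2\,d\xi\lesssim\Lambda^7L^{-3}. \tag{25}$$

Fix $s\in J\cap\operatorname{supp}P$. By (16), $(f*\varphi)(s)\ge\Lambda^{-2}/L$. The measure $P-Q$ lies at distance at least $W$ from $s$, so $((f-g)*\varphi)(s)\le e^{-W^2/4}$. Also, by (24) and (25),
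$$|g*\varphi-g|\le\|g'\|_\infty\lesssim\Lambda^{7/2}L^{-3/2}.$$
With $\delta=L^{-1/3}$, these estimates give
$$g(s)\ge\frac1{2\Lambda^2L},\qquad\|g'\|_\infty\le\delta\,g(s). \tag{26}$$

If $\delta|z|\le\frac12$, then $g(s+z)/g(s)\ge1-\delta|z|\ge e^{-2\delta|z|}$. If $\delta|z|>\frac12$, apply (6) to $g$ and use $z^2/2\le\delta|z|^3$. In both cases,
$$\log g(s+z)\ge\log g(s)-2\delta|z|-\delta|z|^3.$$
Since $f\ge g$ and $c(s)=\psi(s)$, averaging over $z\sim\mathcal N(0,1)$ yields
$$g(s)\le e^{-c(s)+4\delta}. \tag{27}$$

*Step 2: replacing the Gaussian kernel by a narrower one.* Let $\Omega=\sqrt{2\Lambda-16\log\Lambda}$, and consider the Fejér kernel
$$F(x)=\frac\Omega{2\pi}\left(\frac{\sin(\Omega x/2)}{\Omega x/2}\right)^2,\qquad\hat F(\xi)=\Big(1-\frac{|\xi|}\Omega\Big)_+.$$
Put $w=Q*F-g$. For $|\xi|\le\Omega$ we have $|\hat F(\xi)-e^{-\xi^2/2}|\le\min\{1,|\xi|\}$, and hence
$$|\hat w(\xi)|^2\le e^{\Omega^2}|\hat g(\xi)|^2\min\{1,\xi^2\}.$$
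For $|\xi|>\Omega$ we have $\hat w=-\hat g$. As $e^{\Omega^2}=L^2\Lambda^{-16}$, inequalities (20) and (25) give
$$\|w\|_*^2\lesssim(1+\Omega^2)e^{\Omega^2}\Lambda^5L^{-3}+\Lambda^7L^{-3}\lesssim\Lambda^{-10}L^{-1}.$$
By (24), $\mathbb E[w(S)^2]\lesssim\Lambda^{-10}L^{-2}$. Markov's inequality and (19) show that the set
$$\mathcal G=\{s\in J\cap\operatorname{supp}P:\ |w(s)|\le\Lambda^{-4}/L\}$$
has probability $1-O(\Lambda^{-2})$.

*Step 3: bounding the atoms.* Let $s\in\mathcal G$. Since $F\ge0$ and $\eta(s)=1$, inequality (26) gives
$$\frac\Omega{2\pi}P(\{s\})\le(Q*F)(s)=g(s)+w(s)\le(1+2\Lambda^{-2})\,g(s).$$
By (27),
$$-\log P(\{s\})\ge c(s)+\log\frac\Omega{2\pi}-O(\Lambda^{-2}),\qquad s\in\mathcal G.$$
At every other point of the support, (16) gives $-\log P(\{s\})\ge c(s)-\log7$. Taking expectations,
$$\mathsf H(S)\ge\Lambda+\log\frac\Omega{2\pi}-O\Big(\frac{\log\Lambda}{\Lambda^2}\Big).$$
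Substituting $\Lambda=C+\frac12\log(2\pi e)$ and $\Omega^2=2C+O(\log C)$ proves (12). ∎

## 7 Conclusion

For the EC-OIC, the low-SNR optimality of nested OOK becomes exact optimality above a sharp universal noise threshold. Suitable arrays keep this property up to a capacity of $\log n-\frac12\log\log n+\frac12\log(\pi/e)+o(1)$, and no array keeps it further. The obstruction is an entropy bound that holds for every optimal input under a peak constraint and convex cost constraints.

For the BC-OIC we have not determined the constant term in (15), nor the smallest noise level at which the second formula in (9) holds for all arrays. Theorem 3 concerns exactly optimal inputs and makes no claim about inputs with a positive gap to capacity.

## Appendix A: Proof of Theorem 1

Let $P$ be any nondegenerate law on $[0,1]$, and let $P_*$ be uniform on $\{0,1\}$. Then
$$m_*(z)=\frac12+\frac12\tanh\frac{z-1/2}{2\sigma^2},\qquad v_*=m_*(1-m_*).$$
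The range of $m_*$ is $(0,1)$, and $v\le m(1-m)$ because $S^2\le S$. Thus the variance hypothesis of Proposition 3 holds.

With $A=1/(2\sigma)$ and $b=(s-\frac12)/(2\sigma^2)$, integration by parts gives
$$\mathbb E[m_*'(s+Z)]=A\,\mathbb E[G\tanh(b+AG)].$$
This is largest at $b=0$, as one sees by pairing $G$ with $-G$ and using
$$\tanh(b+x)-\tanh(b-x)=\frac{2\sinh2x}{\cosh2b+\cosh2x}.$$
For $\sigma\ge\sigma_0$ the maximum is at most one by (8), so $\psi_P$ is convex. Proposition 2 with $c=\psi_P$ proves the first formula in (9). The second follows from Proposition 1.

Now let $\sigma<\sigma_0$. By (5) and (8), $\psi_{P_*}''(\frac12)<0$, so $\psi_{P_*}$ is strictly concave on an interval around $\frac12$. Let $\nu$ be uniform on $n-1\ge2$ distinct points of that interval, and put $P=(1-\varepsilon)P_*+\varepsilon\nu$.

By dominated convergence, $\psi_P\to\psi_{P_*}$ pointwise as $\varepsilon\to0$. For small $\varepsilon>0$, inequality (7) therefore fails for two atoms of $\nu$ and their midpoint. So $P$ is not order-optimal. It has $n+1$ atoms, including $0$ and $1$, and is thus the law of $\bar S$ for an array of $n$ antennas. For that array, $\mathsf C_{\rm E}>\mathsf I_{\rm OOK}$. ∎

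## Appendix B: Proof of Theorem 2

Multiply the channel by $n$. The input law is now $P(k)=p_k$ on $\{0,\dots,n\}$, and the noise has standard deviation $\tau=n\sigma$. We apply Proposition 3 with $P_*(k)\propto e^{-k^2/(2M^2)}$ on $\mathbb Z$. Its posterior is
$$P_*(k\mid z)\propto e^{-(k-\mu)^2/(2\rho^2)},\qquad\rho^{-2}=M^{-2}+\tau^{-2},\qquad\mu=\rho^2z/\tau^2.$$
Increasing $\mu$ by one increases $m_*$ by one and leaves $v_*$ unchanged. Hence $m_*$ maps onto $\mathbb R$, and $v_*$ is positive and bounded.

*Variance comparison.* We use the standard argument for relative log-concavity [14]. Given $y$, choose $z$ with $m_*(z)=m(y)$. By (10), the ratio $r(k)=P(k\mid y)/P_*(k\mid z)$ is log-concave on $\{0,\dots,n\}$, and it vanishes elsewhere. The set $\{r\ge1\}$ is therefore a nonempty integer interval $\{k_1,\dots,k_2\}$, and
$$(k-k_1)(k-k_2)\big(P(k\mid y)-P_*(k\mid z)\big)\le0\qquad\text{for all }k\in\mathbb Z.$$
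The two posteriors have the same mean, so summing over $k$ gives $v(y)\le v_*(z)$.

*The reference variance.* Put $q=e^{-2\pi^2\rho^2}$. By Poisson summation and Jacobi's triple product, $\sum_ke^{-(k-\mu)^2/(2\rho^2)}$ is proportional, as a function of $\mu$, to
$$\vartheta(\mu)=\prod_{l\ge1}\big|1+q^{2l-1}e^{2\pi\mathrm i\mu}\big|^2.$$
Expanding the logarithm of this product gives
$$v_*=\rho^2+\rho^4(\log\vartheta)''(\mu)=\rho^2+8\pi^2\rho^4\sum_{j\ge1}\frac{(-1)^jj\,q^j}{1-q^{2j}}\cos(2\pi j\mu).$$
When $z=s+Z$, the variable $\mu$ is Gaussian with variance $\rho^4/\tau^2$. Each cosine then has expectation at most $e^{-2\pi^2\rho^4/\tau^2}$ in absolute value. Therefore
$$\mathbb E[v_*(s+Z)]\le\rho^2+\frac{8\pi^2\rho^4B}{(1-q)^2(1-q^2)},\qquad B\triangleq e^{-2\pi^2(\rho^2+\rho^4/\tau^2)}.$$

Since $\rho^2+\rho^4/\tau^2=M^2\big[1-(1+\tau^2/M^2)^{-2}\big]$, condition (11) says that $B\le(10M)^{-2}$. As $\rho\le\tau$, we also have $q^2\le B$, so $q\le0.1$. Using $8\pi^2/(0.81\cdot0.99)<100$, we obtain
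$$\mathbb E[v_*(s+Z)]\le\rho^2+\frac{\rho^4}{M^2}\le\rho^2\Big(1+\frac{\tau^2}{M^2}\Big)=\tau^2.$$
Thus $\mathbb E[m_*'(s+Z)]\le1$. Proposition 3 shows that $\psi_P$ is convex, and Proposition 2 completes the proof. ∎

## Appendix C: Proof of the Lower Bound in (15)

We start from an input that is optimal for a strictly convex, increasing cost. We then reduce its support by moment matching, a standard device for Gaussian mixtures [13]. The resulting error is absorbed into the cost, so that optimality remains exact.

Take $\sigma=1$ and $\ell$ large. Put $R=\sqrt{\log\ell}$ and $c(s)=(1+s/\ell)^2$ on $[0,\ell]$. By weak compactness and continuity, some law $P$ on $[0,\ell]$ maximizes $\mathsf h(Y)-\mathbb E[c(S)]$. Call the maximum $\lambda$.

The uniform input gives $\lambda\ge\log\ell-4$. The bound $\mathsf h(Y)\le\frac12\log(2\pi e(\ell^2/4+1))$, with $c\ge1$, gives $\lambda\le\log\ell$. Differentiating along $P+\varepsilon(\delta_s-P)$ shows that
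$$\psi_P\le c+\lambda\quad\text{on }[0,\ell],\qquad\text{with equality on }\operatorname{supp}P. \tag{28}$$
The equality holds because both sides are continuous and have the same mean under $P$.

Let $f=P*\varphi$ and $s\in[0,\ell]$. By (28) and Jensen's inequality, $(f*\varphi)(s)\ge e^{-4}/\ell$. Inputs farther than $3R$ from $s$ contribute at most $\ell^{-9/4}$ to this quantity. Hence $P([s-3R,s+3R])\gtrsim1/\ell$. Since $\varphi(7R)\gtrsim\ell^{-49/2}$, we obtain
$$f(s+z)\ge\ell^{-26}\qquad\text{for }|z|\le4R. \tag{29}$$

Put $N=\lceil5\ell R\rceil$. By Carathéodory's theorem, some law $\tilde P$ on at most $2N+1$ points of $\operatorname{supp}P$ has the same Fourier transform as $P$ at the frequencies $2\pi j/(3\ell)$, $|j|\le N$. Let $\tilde f=\tilde P*\varphi$.

As $2\pi N/(3\ell)\ge10R$, the Fourier series of the $3\ell$-periodization of $f-\tilde f$ is bounded in absolute value by
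$$\frac1\pi\int_{|\xi|>10R}e^{-\xi^2/2}d\xi\le\ell^{-50}.$$
On $[-\ell,2\ell]$ the nonzero translates contribute $O(e^{-\ell^2/2})$, so $|f-\tilde f|\le2\ell^{-50}$ there.

By (29), $|\log(f/\tilde f)(s+z)|\le\ell^{-20}$ for $|z|\le4R$. For every $z$ this logarithm is at most $(\ell+|z|)^2/2$ in absolute value, because both densities lie between $\varphi(\ell+|z|)$ and $\varphi(0)$.

Let $d=\psi_{\tilde P}-\psi_P$. The values $d(s)$, $d'(s)$ and $d''(s)$ are the expectations of $\log(f/\tilde f)(s+Z)$ multiplied by $1$, $Z$ and $Z^2-1$, respectively. Splitting at $|Z|=4R$ shows that all three are
$$O(\ell^{-20}+\ell^{2}R^3\ell^{-8})=O(\ell^{-5}),$$
uniformly on $[0,\ell]$.

Since $c'\ge2/\ell$ and $c''=2/\ell^2$, the function $\tilde c=c+\lambda+d$ is increasing and convex. By (28), it lies above $\psi_{\tilde P}$ and touches it on $\operatorname{supp}\tilde P$. The output entropy of $\tilde P$ is $\int\tilde c\,d\tilde P\ge\log\ell-4$, so $\tilde P$ has at least two atoms.

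Rescale the convex hull of $\operatorname{supp}\tilde P$ to $[0,1]$. Then $\tilde P$ is the law of $\bar S$ for an array of at most $2N$ antennas. By Proposition 2 it achieves the BC-OIC capacity, which is at least $\log\ell-O(1)$. The choice $\ell=n/(11\sqrt{\log n})$ gives $2N\le n$ for large $n$ and proves the claim. ∎
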